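\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RK}{\mathcal R^{\mathrm{KL}}_{n,M}(P)}
\newcommand{\RG}{R^{\mathrm{ell}}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

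\begin{document}

\title{Dimension-Free Local Minimax Regret and the Critical Radius of Robustness in Linear Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimax regret of linear stochastic optimization when the sampling law lies within Kullback--Leibler (KL) divergence $M^2/(2n)$ of a subexponential reference law. Yang and Yuan showed that this regret has the same limit as a Gaussian benchmark, provided that the dimension, the feasible set and $M$ are fixed and the support function has a local expansion. We remove all four restrictions. In every dimension, for every compact convex feasible set, and for $M$ up to $n^{1/4-\alpha}$, the minimax regret is bracketed, up to a factor $1\pm n^{-c}$, by the Gaussian benchmarks at sample sizes $(1\pm n^{-c})n$. Here $\alpha>0$ is arbitrary and $c>0$ depends only on $\alpha$. The exponent $1/4$ is optimal: the conclusion fails in dimension one when $M$ is any positive multiple of $n^{1/4}$. As consequences we obtain exact minimax constants for problems whose dimension is arbitrarily larger than the sample size.

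\noindent\textbf{MSC2020 subject classifications:} Primary 62C20, 90C15; secondary 62B15, 62F35.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Gaussian models are the usual guide to what can be learned from a sample near a given distribution. The classical justification keeps the dimension fixed and restricts attention to alternatives a bounded number of standard errors away. An optimization problem, however, may have far more uncertain coefficients than observations. One then has to ask whether the Gaussian model still gives the correct minimax regret, and over how large a set of distributions it does so.

We take up this question for the problem
\[
\max_{w\in\Omega}\ w^\top\E_Q x,
\]
where $\Omega\subset\R^d$ is compact and convex and $Q$ is seen only through $n$ independent draws. Following \citet{YY}, let $\RK$ be the minimax expected regret over all $Q$ with $\KL(Q\|P)\le M^2/(2n)$. Let $\RG_{n,M}$ be the minimax regret in the Gaussian model that has the covariance $\Sigma$ of $P$ and whose mean lies within Mahalanobis distance $M/\sqrt n$ of the mean $\mu$ of $P$.

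The main result of \citet[Theorem~5.2(ii)]{YY} identifies the limits of these two quantities. It takes $d,\Omega,P,M$ to be fixed, requires an exponential moment of $P$, and assumes that the support function $f_*$ of $\Omega$ satisfies
\begin{equation}
\frac{f_*(\mu+ht)-f_*(\mu)-h\,w_*^\top t}{a(h)}\longrightarrow\psi(t)
\qquad(h\downarrow0,\ t\in\R^d),
\label{eq:expansion}
\end{equation}
for a maximizer $w_*$ at $\mu$, a scale $a(h)>0$ and a finite function $\psi$. The conclusion is that $\RK/a(n^{-1/2})$ and $\RG_{n,M}/a(n^{-1/2})$ converge to the same number. Growing dimension is left there as an open problem.

We show that the agreement requires no condition on the dimension or on the geometry. What limits it is the radius, and the limit is $M\approx n^{1/4}$.

\subsection{Main contributions}

\paragraph{A Gaussian benchmark in every dimension.}
Theorem~\ref{thm:main} gives the finite-sample bounds
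\[
(1-\eta_n)\,\RG_{(1+\eta_n)n,M}\ \le\ \RK\ \le\ (1+\eta_n)\,\RG_{(1-\eta_n)n,M}
\]
for $M$ between a positive constant and $n^{1/4-\alpha}$, where $\eta_n$ is a negative power of $n$. Neither $\eta_n$ nor the required sample size depends on $d$, $\Omega$, $\mu$ or $\Sigma$. The bounds are multiplicative, so they remain informative however small the regret is. They contain the exact limit of Yang and Yuan as a special case.

\paragraph{The critical radius.}
Proposition~\ref{prop:sharp} shows that the upper bound fails at $M=\lambda n^{1/4}$ for every $\lambda>0$. In terms of the divergence itself, robustness was known to have no first-order cost at radius $O(n^{-1})$. We extend this to radius $n^{-1/2-2\alpha}$ and show that a cost can appear at radius $n^{-1/2}$.

\paragraph{Exact constants in high dimension.}
When $\Sigma=I_d$ and $d\to\infty$ at any speed, the minimax regret is asymptotic to $\min\{M,\sqrt{2\log d}\}/\sqrt n$ for the simplex at a tie. For the Euclidean ball at a unit mean it is asymptotic to $dM^2/\{2n(d+M^2)\}$.

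\subsection{Relation to existing literature}

\paragraph{Local minimax theory for decisions.}
The closest work is \citet{YY}, from which we take the benchmarks, the representation of Bayes regret as a Jensen gap, and the two-point bound on second differences. Their upper bound passes through a total-variation central limit theorem for a truncated mean in fixed dimension. Related local theories are those of \citet{HP} for treatment choice, and of \citet{DR} and \citet{JP} for stochastic convex optimization.

\paragraph{Gaussian approximation of experiments and sums.}
Le Cam equivalence transfers risks for all bounded losses. For density estimation it is established under smoothness conditions \citep{Nussbaum,RSH}. Couplings of the sample mean with a Gaussian vector, such as those of \citet{Zhai} and \citet{CMU}, have errors that grow with the dimension for isotropic data. We construct no such coupling. We compare only the expectations of a convex function of the posterior mean.

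\paragraph{Universality in high-dimensional inference.}
Our proof replaces one observation at a time, which is Lindeberg's method; see \citet{Chatterjee} and \citet{KM}. It yields universality of the mutual information in \citet{DAM} and \citet{KXZ}. More recently, \citet{ZR} compare free energies of product exponential families with those of Gaussian models. Our functional is an arbitrary support function, the error must be small relative to the regret, and the sampling law ranges over a full KL ball, where likelihood ratios are unbounded.

\paragraph{Other borrowed ideas.}
Regularizing by a supremum over martingale perturbations comes from stochastic control \citep{Krylov}. Bounding a shift of the mean by an entropy is the transportation argument of \citet{BG}. We control Hessians multiplicatively, as in self-concordant analysis \citep{Bach}, and we keep likelihood ratios away from zero by a defensive mixture \citep{Hesterberg}. The example at the critical radius adapts the tail mixtures of \citet[Example~6.5]{YY} so that they shift the mean. The resulting bias is of the kind familiar from infinitesimal robustness \citep{Rieder}.

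\subsection{Organization}
Section~\ref{sec:setup} defines the two benchmarks. Section~\ref{sec:main} states the main theorem, its consequences and its sharpness. Section~\ref{sec:comparison} states the comparison of Bayes regrets on which it rests, and Section~\ref{sec:discussion} discusses what remains open. The Supplement contains the proofs.

\section{Local Experiments and Bayes Regret}
\label{sec:setup}

\subsection{Problem setup}
Write $|\cdot|$ for the Euclidean norm, $B_2(L)$ for the closed centered ball of radius $L$, and $Z$ for a standard Gaussian vector. For a nonempty compact convex $\Omega\subset\R^d$, put
\[
f_*(z)=\max_{w\in\Omega}w^\top z,\qquad R_z(w)=f_*(z)-w^\top z .
\]
The reference law $P$ has mean $\mu$ and covariance $\Sigma\succ0$. We assume that, for some $K\ge1$,
\begin{equation}
\bigl(\E_P|v^\top(x-\mu)|^q\bigr)^{1/q}\le Kq\,(v^\top\Sigma v)^{1/2},
\qquad v\in\R^d,\ q\ge1 .
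\label{eq:K}
\end{equation}
A fixed $P$ satisfies \eqref{eq:K} for some $K$ exactly when its moment generating function is finite near zero, which is the assumption of \citet{YY}. The constant $K$ is free of $d$ for log-concave laws. The same is true for affine images of vectors with independent, standardized, uniformly subexponential coordinates.

For an integer $n$ and a real $t>0$, define
\begin{align*}
\RK&=\inf_{\hat w}\ \sup_{Q:\ \KL(Q\|P)\le M^2/(2n)}\E_{Q^{\otimes n}}R_{\E_Qx}\bigl(\hat w(x_1,\dots,x_n)\bigr),\\
\RG_{t,M}&=\inf_{\hat w}\ \sup_{u\in B_2(M)}\E\,R_{\mu+\Sigma^{1/2}u/\sqrt t}\bigl(\hat w(u+Z)\bigr).
\end{align*}
Both infima run over measurable rules with values in $\Omega$. For integer $t$, sufficiency shows that $\RG_{t,M}$ is the minimax regret based on $t$ Gaussian observations.

\subsection{Regret as a Jensen gap}
Consider an experiment $\mathcal E=\{\mathbb P_\theta\}$ in which each parameter carries a vector $u_\theta$ from a bounded subset of $\R^d$. For a convex $r:\R^d\to\R$ and a prior $\pi$, the \emph{Jensen gap} is
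\[
\cJ_{\mathcal E}(r,\pi)=\E\,r(u_\theta)-\E\,r\bigl(\E[u_\theta\mid\text{data}]\bigr).
\]
The following is Lemma~3.1 of \citet{YY}, stated for a general dominated family.

\begin{lemma}[Bayes representation]
\label{lem:bayes}
Suppose that $\mathcal E$ is dominated and that the loss at $\theta$ is $R_{\mu+\Sigma^{1/2}u_\theta/\sqrt n}$. Let
\begin{equation}
r(u)=f_*(\mu+\Sigma^{1/2}u/\sqrt n).
\label{eq:r}
\end{equation}
Then every prior $\pi$ has Bayes regret $\cJ_{\mathcal E}(r,\pi)$. The minimax regret is the supremum of this quantity over finitely supported priors.
\end{lemma}

We write $V_M(r)$ for the largest Jensen gap of $r$ when $u\in B_2(M)$ and the observation is $u+Z$.

\section{Local Minimax Risk on Growing KL Neighborhoods}
\label{sec:main}

\subsection{The Gaussian benchmark in every dimension}

\begin{theorem}[Dimension-free minimax regret on a KL neighborhood]
\label{thm:main}
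Let $K\ge1$, $0<\alpha<1/4$ and $\eta_n=n^{-\alpha^2/800}$. There is $n_0=n_0(K,\alpha)$ with the following property. For every $n\ge n_0$, every $d$, every nonempty compact convex $\Omega\subset\R^d$, every $P$ satisfying \eqref{eq:K}, and every $M$ with
\begin{equation}
K^{-1}\le M\le n^{1/4-\alpha},
\label{eq:M}
\end{equation}
we have
\begin{equation}
(1-\eta_n)\,\RG_{(1+\eta_n)n,M}\ \le\ \RK\ \le\ (1+\eta_n)\,\RG_{(1-\eta_n)n,M}.
\label{eq:main}
\end{equation}
\end{theorem}

Since $K$ may be enlarged, every fixed $M>0$ is covered. Exact constants follow whenever the Gaussian benchmark is insensitive to a vanishing relative change in the sample size.

\begin{corollary}[Exact constants]
\label{cor:exact}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\mu=0$ in Theorem~\ref{thm:main}, then $\RG_{n,M}=n^{-1/2}V_M(f_*\circ\Sigma^{1/2})$ and
\[
\bigl|\RK-\RG_{n,M}\bigr|\le2\eta_n\RG_{n,M}.
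\]
\item If $d,\Omega,P,M$ are fixed and \eqref{eq:expansion} and \eqref{eq:K} hold, then
\[
\RK/a(n^{-1/2})\to V_M(\psi\circ\Sigma^{1/2}).
\]
\end{enumerate}
\end{corollary}

Part (ii) is Theorem~5.2(ii) of \citet{YY}.

\begin{remark}[The change of sample size is needed]
Let $d=1$, $\Omega=[0,1]$ and $\mu=-M/\sqrt n$, and let $x-\mu+1$ be standard exponential under $P$. The action $0$ is optimal on the whole Gaussian parameter set, so $\RG_{n,M}=0$. The tilt of $P$ that raises the mean by $v>0$ has divergence $v-\log(1+v)<v^2/2$. The KL ball therefore contains equivalent laws with means of both signs, and $\RK>0$.
\end{remark}

\begin{remark}[Nonlinear rewards]
Consider a randomized choice among finitely many decisions with arbitrary rewards $F_1(\xi),\dots,F_d(\xi)$, where the law of $\xi$ ranges over a KL ball. This is the case in which $\Omega$ is the simplex and $x=(F_j(\xi))_{j\le d}$. Indeed, passing from $\xi$ to $x$ does not increase the divergence. Conversely, keeping the reference conditional law of $\xi$ given $x$ preserves the divergence and makes $x$ sufficient. Theorem~\ref{thm:main} thus applies to any number of decisions, provided that the law of $x$ satisfies the assumptions of Section~\ref{sec:setup}.
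\end{remark}

\subsection{Examples}
In both examples $K$ and $\alpha$ are fixed, $\Sigma=I_d$, $M=M_n$ satisfies \eqref{eq:M}, and $d=d_n\to\infty$ at an arbitrary speed. The coordinates of $x$ need not be independent.

\begin{example}[Selecting the best of many alternatives]
\label{ex:simplex}
If $\Omega$ is the probability simplex and $\mu=0$, then
\[
\RK\sim\frac{\min\{M,\sqrt{2\log d}\}}{\sqrt n}.
\]
\end{example}

\begin{example}[The Euclidean ball]
\label{ex:ball}
If $\Omega=B_2(1)$ and $|\mu|=1$, then
\[
\RK\sim\frac1{2n}\,\frac{dM^2}{d+M^2}.
\]
The classical trace constant, here $(d-1)/2$, is therefore correct only when $M^2\gg d$.
\end{example}

In these examples a bounded $M$ makes the sample asymptotically useless. It is the growth of $M$ that brings the informative regimes $M^2\gtrsim\log d$ and $M^2\gtrsim d$ within reach.

\subsection{The critical radius}
Let $\Phi$ be the standard normal distribution function.

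\begin{proposition}[The exponent $1/4$ is optimal]
\label{prop:sharp}
Let $d=1$ and $\Omega=[0,1]$, and let $P$ be the centered Laplace law with variance one. If $M=\lambda n^{1/4}$ for a fixed $\lambda>0$, then for every sequence $t_n\sim n$,
\[
\liminf_{n\to\infty}\sqrt n\,\RK
\ \ge\ \sup_{z\ge0}\Bigl(z+\frac{\lambda^2}{\sqrt8}\Bigr)\Phi(-z)
\ >\ \sup_{z\ge0}z\Phi(-z)
\ \ge\ \limsup_{n\to\infty}\sqrt n\,\RG_{t_n,M}.
\]
\end{proposition}

At this radius, the KL budget suffices to move the mean by a fixed fraction of a standard error using mass that is unlikely to appear in the sample.

\section{Comparison of Bayes Regrets}
\label{sec:comparison}

Both halves of Theorem~\ref{thm:main} follow from one inequality. It says that any family in a KL ball is nearly as informative about its mean as an exponential family with slightly smaller means. The two families may have different reference laws.

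From now on \eqref{eq:M} is in force, $n\ge n_0(K,\alpha)$, and $C$ denotes constants that depend only on $K$ and $\alpha$. Set
\begin{equation}
\eps=n^{-\alpha/6},\qquad p=\lceil60/\alpha\rceil,\qquad \delta=\eps^{1/p},\qquad \kappa=1-2\delta .
\label{eq:parameters}
\end{equation}
Call a law \emph{standard} if it has mean zero and covariance $I_d$ and satisfies \eqref{eq:K}. For a standard $P$, let $P_v$ be its exponential tilt with mean $v$. Lemma~\ref{lem:tilt} shows that $P_v$ exists for $|v|\le3M/\sqrt n$.

\begin{theorem}[Comparison of Jensen gaps]
\label{thm:comparison}
Let $P$ and $P'$ be standard, let $0<L\le2M$, and let $r:\R^d\to\R$ be convex. Consider two experiments.
\begin{itemize}
\item In $\cX$ one observes $n$ independent draws from $Q_\theta$. Here $\theta$ ranges over a finite set, $\KL(Q_\theta\|P)\le M^2/n$, and $u_\theta=\sqrt n\,\E_{Q_\theta}x\in B_2(L)$.
\item In $\cY$ one observes $n$ independent draws from $P'_{\kappa u/\sqrt n}$, where $u\in B_2(L+4\delta M)$.
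\end{itemize}
Let $\bar R$ be the supremum of $\cJ_\cY(r,\cdot)$ over all priors on $B_2(L+4\delta M)$. Then for every prior $\pi$ on $\theta$, used in $\cY$ through $u=u_\theta$,
\[
\cJ_\cX(r,\pi)\le\cJ_\cY(r,\pi)+C\eps\bar R .
\]
\end{theorem}

No smoothness of $r$ is assumed. The smoothness needed in the proof comes from the bound on the Jensen gaps itself.

\begin{proposition}[Bounded regret yields bounded curvature]
\label{prop:regular}
Let $0<L\le2M$ and let $r:\R^d\to\R$ be convex. Suppose that an experiment $\{\mathbb P_u:u\in B_2(L+4\delta M)\}$ satisfies $\KL(\mathbb P_u\|\mathbb P_v)\le|u-v|^2$, and that the Jensen gap of $r$ is at most $1$ for every prior. Then there is a smooth convex $F:\R^d\to\R$ such that
\begin{enumerate}[label=(\roman*)]
\item $|F-r|\le C\eps$ on $B_2(L)$;
\item $n^{-1}I_d\preceq\nabla^2F\preceq nI_d$ on $\R^d$;
\item $\tr(B\nabla^2F)\le C\eps^{-3}$ on $B_2(L+\delta M)$, whenever $0\preceq B\preceq I_d$ and $\tr B\le M^2$.
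\end{enumerate}
\end{proposition}

Property (iii) bounds the \emph{sum} of the $\lfloor M^2\rfloor$ largest eigenvalues of the Hessian. Bounding each eigenvalue separately would lose a factor $M^2$, and our argument would then stop short of the critical exponent.

\section{Discussion}
\label{sec:discussion}

Below the critical radius, the minimax regret over a KL ball depends on a subexponential reference law only through its mean and covariance, up to the errors in \eqref{eq:main}. This holds for all dimensions and all feasible sets at once.

Several questions remain. We have not optimized $\eta_n$, and its exponent is very small. We do not decide what happens when $M=o(n^{1/4})$ but $M=n^{1/4-o(1)}$. As in the exact limit of \citet{YY}, the minimax rule may depend on $P$ and $M$, and we give no efficient algorithm for it. Their lower bound under a second moment and their results on truncated sample average approximation are separate statements, which Theorem~\ref{thm:main} does not replace.

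\newpage
\begin{center}
{\Large Supplement}
\end{center}

\paragraph{Proof roadmap.}
Section~\ref{app:prelim} collects facts about tilts and KL balls. Section~\ref{app:regular} replaces $r$ by the function $F$ of Proposition~\ref{prop:regular}. Section~\ref{app:comparison} exchanges the observations of $\cY$ for those of $\cX$, and Section~\ref{app:main} deduces the results of Section~\ref{sec:main}.

The exponent $1/4$ arises as follows. One observation moves the posterior mean by about $s=M/\sqrt n$ in the metric of the posterior covariance. If $F$ is smoothed at a slightly larger scale in that metric, its Hessian is nearly constant over one step, and two kinds of observation can be compared through second moments. The smoothing has to be renewed after about $s^{-2}$ steps, because the posterior changes. Each renewal costs about as much as $M^2$ observations. This is affordable when $M^2\ll s^{-2}$, that is, when $M\ll n^{1/4}$.

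\paragraph{Conventions.}
We use \eqref{eq:parameters} and put
\[
s=M/\sqrt n,\qquad \beta=M^2/\sqrt n,\qquad N=\lfloor\eps^4/s^2\rfloor .
\]
By \eqref{eq:M}, for large $n$,
\begin{equation}
\beta\le\eps^{12},\qquad s\le K\eps^{12},\qquad n^{-1}\le K^2s^2,\qquad
\eps^p\le n^{-10},\qquad \tfrac12M^2\eps^{-20}\le N<n .
\label{eq:sizes}
\end{equation}
Also $\eps\ge n^{-1/24}$ and $p>240$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$, with constants depending only on $k,K,\alpha$.

\appendix

\section{Decision-Theoretic and Entropy Tools}
\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:bayes}}
\begin{proof}
The loss is $r(u_\theta)-w^\top(\mu+\Sigma^{1/2}u_\theta/\sqrt n)$. Minimizing its posterior expectation over $w\in\Omega$ gives the Jensen gap.

Let $\lambda$ be a dominating probability measure. The rules form a bounded convex subset of $L^\infty(\lambda;\R^d)$. This subset is defined by the constraints $\int_Ev^\top\hat w\,d\lambda\le f_*(v)\lambda(E)$ for all $v$ and $E$, so it is weak-$*$ compact. The Bayes risk under a finitely supported prior is affine in the prior, and it is affine and weak-$*$ continuous in the rule. The minimax theorem of \citet{Fan} permits interchanging infimum and supremum for a convex--concave function that is lower semicontinuous in a compact minimizing variable. This proves the second assertion.
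\end{proof}

\subsection{Exponential tilts and KL neighborhoods}
We use repeatedly the entropy inequality
\begin{equation}
\E_Q\phi\le\KL(Q\|P)+\log\E_Pe^\phi .
\label{eq:entropy}
\end{equation}

\begin{lemma}
\label{lem:tilt}
Let $P$ be standard. For $|v|\le3s$ there is an exponential tilt $P_v$ with mean $v$. Write $k_v=dP_v/dP$. For $|v|,|v'|\le3s$,
\begin{align}
\KL(P_v\|P_{v'})&\le\tfrac12(1+Cs)|v-v'|^2,\label{eq:tiltKL}\\
\E_P\bigl[k_v^{1+q}k_{v'}^{-q}\bigr]&\le e^{Cq^2s^2}\qquad(1\le q\le\eps^{-2}),\label{eq:renyi}\\
\|k_v-1-v^\top x\|_{L^q(P)}&\le C_qs^2\qquad(q\ge1\text{ fixed},\ n\text{ large}).\label{eq:linear}
\end{align}
If $\KL(Q\|P)\le\varrho^2/2$ with $0<\varrho\le2s$, then
\begin{equation}
|\E_Qx|\le(1+Cs)\varrho,\qquad\text{and}\qquad
|\E_Q[x\I_E]|\le Cs^2\ \text{ whenever }P(E)\le n^{-2}.
\label{eq:mean}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda(t)=\log\E_Pe^{t^\top x}\ge0$. By \eqref{eq:K} there is $c=c(K)>0$ with $\E_Pe^{2c|e^\top x|}\le2$ for all unit vectors $e$. For $|t|\le c$, the Cauchy--Schwarz inequality then bounds the third absolute moment of $e^\top x$ under the tilt with natural parameter $t$. Hence the third derivative of $\Lambda$ is bounded as a trilinear form, and
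\[
\|\nabla^2\Lambda(t)-I_d\|_{\mathrm{op}}\le C|t|,\qquad |t|\le c .
\]
The map $t\mapsto t+v-\nabla\Lambda(t)$ is therefore a contraction of $B_2(2|v|)$. Its fixed point satisfies $\nabla\Lambda(t)=v$ and $|t-v|\le Cs^2$. Set $k_v=e^{t^\top x-\Lambda(t)}$, and let $t'$ correspond to $v'$.

The Hessian bound gives $|t-t'|\le(1+Cs)|v-v'|$. Since $\KL(P_v\|P_{v'})=\Lambda(t')-\Lambda(t)-\nabla\Lambda(t)^\top(t'-t)$, it also gives \eqref{eq:tiltKL}. The logarithm of the left side of \eqref{eq:renyi} is
\[
\Lambda\bigl((1+q)t-qt'\bigr)-(1+q)\Lambda(t)+q\Lambda(t'),
\]
which is at most $Cq^2s^2$ because $qs\le K\eps^{10}$. For \eqref{eq:linear}, apply $|e^z-1-z|\le z^2e^{|z|}$ to $z=t^\top x-\Lambda(t)$, and use $|t-v|+\Lambda(t)\le Cs^2$.

By \eqref{eq:entropy} with $\phi=c|e^\top x|$, the law $Q$ has a mean. The first bound in \eqref{eq:mean} is \eqref{eq:entropy} with $\phi=\varrho e^\top x$. For the second take $\phi=c|e^\top x|\I_E$, for which $\log\E_Pe^\phi\le\sqrt{2P(E)}\le2K^2s^2$.
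\end{proof}

\begin{lemma}[Posterior weights change slowly in $\cY$]
\label{lem:weights}
Let a finitely supported prior $\nu$ be updated to $\nu'$ by at most $N$ observations of $\cY$. For each $\theta$ in its support, the ratio $\ell=\nu'(\theta)/\nu(\theta)$ satisfies, under the marginal law of the observations,
\[
\E\ell^{-q}+\E\ell^{1+q}\le C,\qquad 1\le q\le\eps^{-2}.
\]
\end{lemma}

\begin{proof}
Let $k_\theta$ be the density of one observation with respect to $P'$, and let $\bar k$ be its average under the current posterior. One update multiplies the weight of $\theta$ by $k_\theta/\bar k$. The conditional moments of this factor of orders $-q$ and $1+q$ are $\E_{P'}[\bar k^{1+q}k_\theta^{-q}]$ and $\E_{P'}[k_\theta^{1+q}\bar k^{-q}]$. Both are convex in $\bar k$, so \eqref{eq:renyi} bounds them by $e^{Cq^2s^2}$. Finally, $Nq^2s^2\le1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:regular}}
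\label{app:regular}

\begin{proof}
\emph{Step 1: second differences.}
Take the uniform prior on two points $u\pm z$ of $B_2(L+4\delta M)$, with $|z|\le1/2$. If the posterior weights are $\lambda$ and $1-\lambda$, concavity in $\lambda$ shows that the posterior Jensen gap is at least
\[
\min\{\lambda,1-\lambda\}\,\{r(u+z)+r(u-z)-2r(u)\}.
\]
The two laws have divergence at most $1$. By Pinsker's inequality, $\E\min\{\lambda,1-\lambda\}\ge(1-2^{-1/2})/2>1/7$. The second difference is thus at most $7$. A second difference with a general step $z$ is a sum of $k^2$ second differences with step $z/k$, counted with multiplicity. Taking $k=\lceil2|z|\rceil$ gives
\begin{equation}
r(u+z)+r(u-z)-2r(u)\le C(1+|z|^2),\qquad u\pm z\in B_2(L+4\delta M).
\label{eq:second}
\end{equation}

Subtracting an affine function, we may assume that $r\ge0=r(0)$. Then $r\le CM^2$ on $B_2(L+4\delta M)$ by \eqref{eq:second}. So the subgradients of $r$ on $B_2(L+3\delta M)$ have norm at most $CM/\delta\le\sqrt n$. The function
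\[
r_0(u)=\inf_v\{r(v)+\sqrt n\,|u-v|\}
\]
is convex and $\sqrt n$-Lipschitz, and it equals $r$ on $B_2(L+3\delta M)$.

\emph{Step 2: a class of perturbations.}
Let $\varphi(z)=\cosh(|z|/M)$. For $t\ge0$, let $\mathcal C_t$ consist of the laws of random vectors $\xi$ such that
\[
\E e^{z^\top\xi}\le e^{t|z|^2/2}
\quad\text{and}\quad
\E\varphi(z+\xi)\le e^{t/2}\varphi(z)
\qquad\text{for all }z\in\R^d .
\]
These classes increase with $t$ and contain $\xi=0$. If $\xi_1\in\mathcal C_h$ and the conditional law of $\xi_2$ given $\xi_1$ lies in $\mathcal C_t$, then $\xi_1+\xi_2\in\mathcal C_{t+h}$. Moreover, $\mathcal N(0,tB)\in\mathcal C_t$ for every $B$ as in (iii). The second condition for this law follows from $\nabla^2\varphi\preceq M^{-2}\varphi I_d$, the heat equation and Gr\"onwall's inequality.

\emph{Step 3: these perturbations have a bounded effect.}
We claim that
\begin{equation}
\E r_0(u+\eps\xi)-r_0(u)\le C,\qquad \xi\in\mathcal C_2,\quad u\in B_2(L+2\delta M).
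\label{eq:gap}
\end{equation}
Since $\E\cosh(|\xi|/M)\le e$ and $\delta/\eps$ is a positive power of $n$, the quantity $\E[(1+|\xi|)\I\{\eps|\xi|>\delta M\}]$ is negligible. Let $\zeta_0$ have the law of $\eps\xi$ conditioned on $\eps|\xi|\le\delta M$. Then $|\E\zeta_0|$ and $|\E r_0(u+\eps\xi)-\E r(u+\zeta_0)|$ are negligible, and
\begin{equation}
\E e^{z^\top\zeta_0}\le2e^{\eps^2|z|^2},\qquad z\in\R^d.
\label{eq:subg}
\end{equation}

Given $\zeta_l$, draw data from $\mathbb P_{u+\zeta_l}$, and let $\zeta_{l+1}$ be the conditional mean of $\zeta_l$ given these data alone. Every $\zeta_l$ lies in $B_2(\delta M)$, has mean $\E\zeta_0$, and satisfies \eqref{eq:subg} by Jensen's inequality. By hypothesis,
\[
\E r(u+\zeta_l)\le1+\E r(u+\zeta_{l+1}).
\]
Let $D_l$ be the divergence of the posterior of $\zeta_l$ from its prior. Applying \eqref{eq:entropy} and \eqref{eq:subg} and optimizing over $z$ gives $|\zeta_{l+1}|^2\le4\eps^2(D_l+\log2)$. The mutual information $\E D_l$ is at most $\E\KL(\mathbb P_{u+\zeta_l}\|\mathbb P_u)\le\E|\zeta_l|^2$. Therefore
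\[
\E|\zeta_{l+1}|^2\le4\eps^2\bigl(\E|\zeta_l|^2+\log2\bigr),
\]
and so $\E|\zeta_p|^2\le1$.

Let $v$ be a subgradient of $r$ at $u$. Convexity and \eqref{eq:second} give $r(u+z)-r(u)\le v^\top z+C(1+|z|^2)$ for $|z|\le\delta M$. Hence
\[
\E r(u+\zeta_0)-r(u)\le p+\sqrt n\,|\E\zeta_0|+C\bigl(1+\E|\zeta_p|^2\bigr)\le C,
\]
which proves \eqref{eq:gap}.

\emph{Step 4: construction of $F$.}
Define
\[
T_t(u)=\sup_{\xi\in\mathcal C_t}\E r_0(u+\eps^2\xi),\qquad \bar T=\int_0^1T_t\,dt .
\]
Each $T_t$ is convex and $\sqrt n$-Lipschitz, and $T_t$ increases in $t$ from $T_0=r_0$. Convexity gives $r_0(u+\eps^2\xi)\le(1-\eps)r_0(u)+\eps r_0(u+\eps\xi)$. Also $\E|\xi|\le CM$ on $\mathcal C_2$. With \eqref{eq:gap} these facts yield
\begin{equation}
T_2-r_0\le C\eps\ \text{ on }B_2(L+2\delta M),
\qquad
T_2-r_0\le C\eps^2M\sqrt n\ \text{ on }\R^d .
\label{eq:T2}
\end{equation}

For $\xi_1\in\mathcal C_h$ we have $\E T_t(u+\eps^2\xi_1)\le T_{t+h}(u)$. To see this, choose a nearly optimal law of $\xi_2$ given $\xi_1$ and use Step~2. The choice can be made constant on the cells of a fine countable partition, because all the functions involved are uniformly Lipschitz. Integrating over $t$, we get for $0<h\le1$ and $B$ as in (iii)
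\[
\E\bar T\bigl(u+\eps^2\sqrt h\,B^{1/2}Z\bigr)-\bar T(u)
\le\int_1^{1+h}T_t(u)\,dt-\int_0^hT_t(u)\,dt
\le h\,(T_2-r_0)(u).
\]
Let $F_0$ be the convolution of $\bar T$ with a smooth probability density supported in $B_2(1/n)$. Convolving the last inequality, dividing by $h$ and letting $h\downarrow0$ gives
\[
\tfrac12\eps^4\tr\bigl(B\nabla^2F_0(u)\bigr)\le\sup_{|v-u|\le1/n}(T_2-r_0)(v).
\]

Put $F(u)=F_0(u)+|u|^2/(2n)$. The first bound in \eqref{eq:T2} gives (iii). It also gives (i), since $|F_0-\bar T|\le n^{-1/2}$ and $M^2/n\le\eps$. The second bound in \eqref{eq:T2}, with $B=K^{-2}ee^\top$ for unit vectors $e$, gives $\|\nabla^2F_0\|_{\mathrm{op}}\le C\eps^{-2}M\sqrt n\le Cn^{5/6}$. This proves (ii).
\end{proof}

\section{Proofs for the Comparison of Experiments}
\label{app:comparison}

We work in the setting of Theorem~\ref{thm:comparison}. By convexity, every mixture of the $Q_\theta$ has divergence at most $s^2$ from $P$. Also $\int(\sqrt{dQ}-\sqrt{dP})^2\le\KL(Q\|P)$. Hence any two mixtures $Q'\ll\bar Q$ satisfy
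\begin{equation}
\E_{\bar Q}\bigl(\sqrt{1+h}-1\bigr)^2\le4s^2,\qquad\text{where }1+h=dQ'/d\bar Q .
\label{eq:hellinger}
\end{equation}

\subsection{Exchanging one observation}
Let $\nu$ be a prior on $\theta$, and write $\langle\cdot\rangle$ for averages under $\nu$. Put
\[
m=\langle u\rangle,\qquad \tilde u_\theta=u_\theta-m,\qquad A=\langle\tilde u\tilde u^\top\rangle,
\qquad b(\phi)=\langle\tilde u\,\phi\rangle,
\]
where $\phi$ is a real function of $\theta$. Let $Q_\circ$ be a mixture of the $Q_\theta$, and set $Q'_\theta=(1-\delta)Q_\theta+\delta Q_\circ$. For a convex function $f$, let $\Delta_\cX$ be the expected increase of $f(\text{posterior mean})$ caused by one draw from $Q'_\theta$. Define $\Delta_\cY$ in the same way for one draw from $P'_{\kappa u_\theta/\sqrt n}$.

\begin{lemma}[One-step comparison]
\label{lem:step}
Let $f\in C^2(\R^d)$ satisfy $n^{-1}I_d\preceq\nabla^2f\preceq nI_d$. Put $H=\nabla^2f(m)$ and $g=\tr(HA^2)$. Assume the following.
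\begin{enumerate}[label=(\alph*)]
\item $\tr(HA)\le g+\eps^{-4}$.
\item There is a probability measure $\omega$ on the support of $\nu$ such that
\[
(1-\eps)H\preceq\nabla^2f\bigl(m+b(\phi)\bigr)\preceq(1+\eps)H
\qquad\text{whenever }\|\phi\|_{L^2(\omega)}\le s/\eps .
\]
\end{enumerate}
Then $n\Delta_\cY\le g+\eps$ and $n(\Delta_\cX-\Delta_\cY)\ge\delta g/2-\eps$.
\end{lemma}

\begin{proof}
Write $|z|_H^2=z^\top Hz$, $\|\cdot\|_\omega=\|\cdot\|_{L^2(\omega)}$, $g'=\tr(HA)$, and
\[
D(z)=f(m+z)-f(m)-\nabla f(m)^\top z .
\]
The increment $\xi$ of the posterior mean is centered, so each of $\Delta_\cX,\Delta_\cY$ has the form $\E D(\xi)$. Since $|\xi|\le4M$, we have $0\le D(\xi)\le8nM^2$. If $g=0$, then $A=0$ and both quantities vanish, so assume $g>0$. By (a) and \eqref{eq:sizes},
\begin{equation}
\beta\bigl(g'+\sqrt{gg'}\bigr)\le2\eps^{12}g+2\eps^8 .
\label{eq:small}
\end{equation}
Call $b(\phi)$ \emph{admissible} if $\|\phi\|_\omega\le s/\eps$. The admissible vectors form a convex set containing zero, so (b) holds along the segment from zero to any of them.

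\emph{Upper bound on $\Delta_\cY$.}
Let $k_\theta(y)$ be the density of the observation with respect to $P'$, and let $\bar k=\langle k\rangle$. Then $\xi=b(k-1)/\bar k$ and $\Delta_\cY=\E_{P'}[\bar kD(\xi)]$. By \eqref{eq:K} and \eqref{eq:linear}, both $\|k-1\|_\omega$ and $|\bar k-1|$ have $L^q(P')$ norm at most $C_qs$ for each fixed $q\ge2$. Both are therefore at most $s/(2\eps)$ outside a set of negligible $P'$-probability. Since $\E_{P'}\bar k^2\le C$, that set contributes a negligible amount to $\Delta_\cY$. Off that set, $\xi$ is admissible and $\bar kD(\xi)\le\frac12(1+C\eps)|b(k)|_H^2$.

Write $k_\theta=1+\kappa u_\theta^\top y/\sqrt n+e_\theta(y)$, where $\E_{P'}e_\theta^2\le Cs^4=C\beta^2/n$. Then $b(k)=\kappa Ay/\sqrt n+b(e)$, and $|b(e)|_H^2\le g'\langle e^2\rangle$. As $y$ is isotropic under $P'$,
\[
n\E_{P'}|b(k)|_H^2\le\bigl(\kappa\sqrt g+C\beta\sqrt{g'}\bigr)^2 .
\]
Together with \eqref{eq:small}, this gives
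\begin{equation}
n\Delta_\cY\le(\kappa^2/2+C\eps)g+\eps^2 .
\label{eq:DY}
\end{equation}

\emph{A pointwise lower bound on $D$.}
Let $a$ be admissible and $z$ arbitrary. The supporting hyperplane of $f$ at $m+a$ gives
\[
D(z)\ge\{\nabla f(m+a)-\nabla f(m)\}^\top z-\int_0^1t\,a^\top\nabla^2f(m+ta)a\,dt .
\]
Hence, by (b),
\begin{equation}
D(z)\ge a^\top Hz-\eps|a|_H|z|_H-\tfrac12(1+\eps)|a|_H^2 .
\label{eq:support}
\end{equation}

Now let $\bar Q=\langle Q'\rangle$ and $h_\theta=dQ'_\theta/d\bar Q-1$. The increment is $\xi=b(h(x))$ with $x\sim\bar Q$, and $\E$ now denotes expectation under $\bar Q$. Split
\[
h'=h\I\{h\le1\},\qquad h''=h\I\{h>1\},\qquad \xi'=b(h'),\qquad \xi''=b(h'').
\]
By \eqref{eq:hellinger}, $\E(h'_\theta)^2+\E h''_\theta\le Cs^2$ for each $\theta$. Define $\rho=\max\{1,\eps\|h'\|_\omega/s\}$, so that $\xi'/\rho$ is admissible. Then
\begin{equation}
\E\rho\le2,\qquad \E|\xi''|_H\le Cs^2\sqrt{g'} .
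\label{eq:split}
\end{equation}
If $|\xi''|_H\le|\xi'|_H/8$, then \eqref{eq:support} with $a=\xi'/\rho$ gives $D(\xi)\ge|\xi'|_H^2/(4\rho)$. Otherwise $|\xi|_H\le9|\xi''|_H$. In both cases
\[
|\xi|_H\le3\sqrt{\rho D(\xi)}+9|\xi''|_H .
\]
Insert this in \eqref{eq:support} and use $3|a|_H\sqrt{\rho D}\le D+\frac94\rho|a|_H^2$. For every admissible $a$ we obtain
\begin{equation}
(1+\eps)D(\xi)\ge a^\top H\xi-\tfrac12|a|_H^2-3\eps\rho|a|_H^2-9\eps|a|_H|\xi''|_H .
\label{eq:pointwise}
\end{equation}

\emph{Lower bound on $\Delta_\cX$.}
Put $\lambda=\log^2n$ and
\[
S=\bigl\{x:\ |Ax|_H\le\lambda\sqrt g,\ \ \|\tilde u^\top x\|_\omega\le4\lambda M\bigr\},
\qquad a(x)=n^{-1/2}Ax\,\I_S(x).
\]
The vector $a(x)$ is admissible, because $Ax=b(\tilde u^\top x)$ and $4\lambda\le1/\eps$. For any matrix $B$ and $q\ge2$, Minkowski's inequality and \eqref{eq:K} give $(\E_P|Bx|^q)^{1/q}\le Kq\|B\|_{\mathrm{HS}}$. The two linear maps in the definition of $S$ have Hilbert--Schmidt norms $\sqrt g$ and at most $4M$. Markov's inequality with $q=\log n$ thus gives $P(S^c)\le n^{-2}$.

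We have $n|a|_H^2\le\lambda^2g$ and $n\E_P|a|_H^2\le g$. The total variation distance from $\bar Q$ to $P$ is at most $s$, so
\[
n\E|a|_H^2\le(1+\lambda^2s)g .
\]
By \eqref{eq:mean},
\[
n\E_{Q'_\theta}a=A\bigl\{(1-\delta)u_\theta+\delta\sqrt n\,\E_{Q_\circ}x+c_\theta\bigr\},
\qquad |c_\theta|\le C\beta .
\]
Since $\langle\tilde u\rangle=0$ and $|Ac_\theta|_H\le\sqrt g\,|c_\theta|$, it follows that
\[
n\E[a^\top H\xi]=n\bigl\langle\tilde u_\theta^\top H\,\E_{Q'_\theta}a\bigr\rangle\ge(1-\delta)g-C\beta\sqrt{gg'} .
\]
By \eqref{eq:split}, the last two terms of \eqref{eq:pointwise} together have expectation at least $-(6\eps\lambda^2g+C\eps\lambda\beta\sqrt{gg'})/n$. Combining these estimates with \eqref{eq:small} yields
\begin{equation}
n\Delta_\cX\ge\bigl(\tfrac12-\delta-C\eps\lambda^2\bigr)g-\eps^2 .
\label{eq:DX}
\end{equation}
Finally, $\kappa^2/2=\frac12-2\delta+2\delta^2$ and $\eps\lambda^2=o(\delta)$. So \eqref{eq:DY} and \eqref{eq:DX} imply the lemma.
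\end{proof}

\subsection{Proof of Theorem~\ref{thm:comparison}}
\begin{proof}
Dividing $r$ by any number larger than $\bar R$, it suffices to prove $\cJ_\cX(r,\pi)\le\cJ_\cY(r,\pi)+C\eps$ when $\bar R\le1$. By \eqref{eq:tiltKL}, Proposition~\ref{prop:regular} applies to $\cY$. Let $F$ be the function it provides.

Draw $\theta\sim\pi$. Given $\theta$, draw the samples $x_1,\dots,x_n$ of $\cX$ and $y_1,\dots,y_n$ of $\cY$ independently. Define
\[
\cV_i=\E F\bigl(\E[u_\theta\mid x_1,\dots,x_i,y_{i+1},\dots,y_n]\bigr).
\]
Steps 1--4 prove the following statement.
\begin{equation}
\text{For each }0\le i\le n-N\text{ there is }1\le j<N\text{ with }\ \cV_{i+j}\ge\cV_i-3\eps j/n .
\label{eq:claim}
\end{equation}

\emph{Step 1: mixed observations and adaptive smoothing.}
Fix $i$ and let $\mathcal F_0=\sigma(x_1,\dots,x_i,y_{i+N+1},\dots,y_n)$. Given $\mathcal F_j$, with $0\le j<N$, let $\pi_j$ be the posterior of $\theta$. Using fresh randomness, let $x'_{j+1}$ equal $x_{i+j+1}$ with probability $1-\delta$, and otherwise draw it from $Q_\circ=\sum_\theta\pi_j(\theta)Q_\theta$. Put $\mathcal F_{j+1}=\mathcal F_j\vee\sigma(x'_{j+1})$, so that the choice between the two cases is not observed. Let $\pi_N$ be the posterior given $\mathcal F_N$.

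Given $\theta$ and $\mathcal F_j$, the variable $x'_{j+1}$ has law $Q'_\theta=(1-\delta)Q_\theta+\delta Q_\circ$ and is independent of $y_{i+1},\dots,y_{i+N}$. Its law given $\mathcal F_j$ alone is $Q_\circ$. Thus
\[
\pi_{j+1}(\theta)/\pi_j(\theta)=(dQ'_\theta/dQ_\circ)(x'_{j+1})\ge\delta .
\]
All posteriors in Steps 1--4 have the same support as $\pi_0$, and sums over $\theta$ are restricted to this support.

For $j<N$, let
\[
\mathcal H_j=\mathcal F_j\vee\sigma(y_{i+j+2},\dots,y_{i+N}).
\]
Let $\nu_j$ be the posterior given $\mathcal H_j$, and let $m_j$ and $A_j$ be the mean and covariance of $u_\theta$ under $\nu_j$. For $j\le N$, put
\[
\hat m_j=\E[u_\theta\mid\mathcal F_j,y_{i+j+1},\dots,y_{i+N}].
\]
Adding $y_{i+j+1}$ to $\mathcal H_j$ turns $m_j$ into $\hat m_j$. Adding $x'_{j+1}$ instead turns it into $\hat m_{j+1}$.

Set $\gamma=s^2\eps^{-8}$, so that $\gamma M^2\le\eps^{16}$. With $\pi_j^*(\theta)=\max_{l\le j}\pi_l(\theta)$, define
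\[
\Gamma_j=\frac\gamma2\sum_{\theta,\theta'}\pi_j^*(\theta)\pi_j^*(\theta')(u_\theta-u_{\theta'})(u_\theta-u_{\theta'})^\top,
\qquad
f_j(z)=\E_ZF(z+\Gamma_j^{1/2}Z).
\]
The matrices $\Gamma_j$ are $\mathcal F_j$-measurable and nondecreasing in $j$. They satisfy $\Gamma_j\succeq\gamma\operatorname{Cov}_{\pi_j}(u_\theta)$ and $\tr\Gamma_j\le n^2$. Convexity gives $F\le f_j\le f_{j+1}$, and $f_j$ inherits the Hessian bounds (ii). Write $H_j=\nabla^2f_j(m_j)$ and $g_j=\tr(H_jA_j^2)$.

\emph{Step 2: a likely event.}
Let $E_j\in\mathcal H_j$ be the event on which
\[
W_j:=\sum_\theta\frac{\nu_j(\theta)^2}{\pi_j(\theta)}\le\eps^{-2}
\qquad\text{and}\qquad
\sum_\theta\bigl(\pi_j^*(\theta)-\nu_j(\theta)/\eps\bigr)_+\le n^{-3}.
\]
We show that $\mathbb P(E_j^c)\le Cn^{-6}$. By Jensen's inequality, $W_j^p\le\sum_\theta\pi_j(\theta)\{\nu_j(\theta)/\pi_j(\theta)\}^{1+p}$. Lemma~\ref{lem:weights}, applied conditionally on $\mathcal F_j$, gives $\E W_j^p\le C$. The first condition thus fails with probability at most $C\eps^{2p}$.

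For the second condition we use
\[
z^{-p}\le1-p(z-1)+C\delta^{-p}(\sqrt z-1)^2,\qquad z\ge\delta .
\]
This follows from Taylor's formula on $[1/2,2]$ and is immediate outside that interval. Since $\delta^p=\eps$, it combines with \eqref{eq:hellinger} to give
\[
\E\bigl[\{\pi_l(\theta)/\pi_{l+1}(\theta)\}^p\mid\mathcal F_l\bigr]\le1+Cs^2/\eps .
\]
We have $Ns^2/\eps\le1$. Iterating this bound and using Lemma~\ref{lem:weights} for the passage from $\pi_j$ to $\nu_j$, we get $\E[\{\pi_l(\theta)/\nu_j(\theta)\}^p\mid\mathcal F_l]\le C$ for $l\le j$. Consequently,
\[
\E\sum_\theta\bigl(\pi_j^*(\theta)-\nu_j(\theta)/\eps\bigr)_+
\le\sum_{l\le j}\E\sum_\theta\pi_l(\theta)\,\I\{\pi_l(\theta)>\nu_j(\theta)/\eps\}
\le Cn\eps^p\le Cn^{-9}.
\]
Markov's inequality completes the estimate.

\emph{Step 3: Lemma~\ref{lem:step} applies on $E_j$.}
On $E_j$ we have $\pi_j^*\le\nu_j/\eps+\chi$ for a nonnegative $\chi$ of total mass at most $n^{-3}$. Hence
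\begin{equation}
\Gamma_j\preceq\gamma\eps^{-2}A_j+\Xi_j,\qquad \Xi_j\succeq0,\qquad \tr\Xi_j\le n^{-3}.
\label{eq:Gamma}
\end{equation}
Since $\tr A_j\le4M^2$, this gives $\tr\Gamma_j\le C\eps^{14}$. So the probability over $Z$ that $|\Gamma_j^{1/2}Z|>\delta M$ is negligible. As $m_j\in B_2(L)$, properties (ii) and (iii) give $\tr(BH_j)\le C\eps^{-3}$ for every $B$ as in (iii). Take $B=\frac14\min\{A_j,I_d\}$, defined through the eigenvalues of $A_j$. Then $A_j\preceq A_j^2+4B$, so
\begin{equation}
\tr(H_jA_j)\le g_j+\eps^{-4}.
\label{eq:a}
\end{equation}
This is condition (a).

For (b), put $\ell=\nu_j/\pi_j$ and $\omega=\frac12(\nu_j+\ell^2\pi_j/W_j)$. Given $\phi$, let $\bar\phi$ be its mean under $\nu_j$, and let $\phi_1=\ell(\phi-\bar\phi)$. Then $\phi_1$ is centered under $\pi_j$, and
\[
b(\phi)=\sum_\theta\pi_j(\theta)\,u_\theta\,\phi_1(\theta),
\qquad
\|\phi_1\|_{L^2(\pi_j)}\le2\sqrt{W_j}\,\|\phi\|_{L^2(\omega)}.
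\]
Suppose that $\|\phi\|_{L^2(\omega)}\le s/\eps$. For every $v$, the Cauchy--Schwarz inequality gives
\[
|v^\top b(\phi)|\le2s\eps^{-2}\bigl(v^\top\operatorname{Cov}_{\pi_j}(u_\theta)v\bigr)^{1/2}\le2\eps^2(v^\top\Gamma_jv)^{1/2}.
\]
Thus $b(\phi)=\Gamma_j^{1/2}z$ for some $z$ with $|z|\le2\eps^2$. A Gaussian change of variables gives
\[
\nabla^2f_j\bigl(m_j+b(\phi)\bigr)=\E_Z\bigl[\nabla^2F(m_j+\Gamma_j^{1/2}Z)\,e^{z^\top Z-|z|^2/2}\bigr].
\]
The expectation of $(|e^{z^\top Z-|z|^2/2}-1|-\eps/2)_+$ is negligible. By (ii), it follows that
\[
\pm\bigl\{\nabla^2f_j(m_j+b(\phi))-H_j\bigr\}\preceq\tfrac\eps2H_j+n^{-3}I_d\preceq\eps H_j .
\]
This is condition (b).

\emph{Step 4: choosing when to remove the smoothing.}
Let
\[
\widetilde\cV_j=\E f_j(\hat m_j),\qquad
G_j=\E[g_j\I_{E_j}],\qquad
w_j=\frac{\delta G_j/2+\eps}{n},\qquad
S_j=\sum_{l<j}w_l .
\]
Conditionally on $\mathcal H_j$, apply Lemma~\ref{lem:step} to $(\nu_j,f_j)$ on $E_j$. On $E_j^c$ use only $\Delta_\cX\ge0$ and $\Delta_\cY\le8nM^2$. This gives
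\[
\widetilde\cV_{j+1}-\widetilde\cV_j\ge\E\bigl[f_j(\hat m_{j+1})-f_j(\hat m_j)\bigr]\ge w_j-3\eps/n .
\]
Since $\widetilde\cV_0\ge\cV_i$, we conclude that
\begin{equation}
\widetilde\cV_j\ge\cV_i+S_j-3\eps j/n .
\label{eq:gain}
\end{equation}

We next bound $\widetilde\cV_j$ from above, for $j<N$. The $\sigma$-field $\mathcal H_j$ is built from $x_1,\dots,x_{i+j}$, $y_{i+j+2},\dots,y_n$ and independent randomness. So $\E F(m_j)\le\cV_{i+j}$ by Jensen's inequality. Convexity and Gaussian integration by parts give
\[
f_j(m_j)-F(m_j)\le\E_Z\bigl[\nabla F(m_j+\Gamma_j^{1/2}Z)^\top\Gamma_j^{1/2}Z\bigr]=\tr(H_j\Gamma_j).
\]
This trace is always at most $n^3$. On $E_j$ it is at most $\gamma\eps^{-2}(g_j+\eps^{-4})+n^{-2}$, by \eqref{eq:Gamma} and \eqref{eq:a}. The passage from $m_j$ to $\hat m_j$ adds $\E\Delta_\cY$. Therefore
\[
\widetilde\cV_j-\cV_{i+j}\le\gamma\eps^{-2}(G_j+\eps^{-4})+\frac{G_j+\eps}{n}+Cn^{-2}.
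\]
Now $G_j+1\le3nw_j/\eps$ and $n\gamma=M^2\eps^{-8}$. The right side is thus at most $CM^2\eps^{-15}w_j$, which is at most $\eps Nw_j$ by \eqref{eq:sizes}. With \eqref{eq:gain},
\[
\cV_{i+j}\ge\cV_i+S_j-\eps Nw_j-3\eps j/n .
\]

Suppose that $\eps Nw_j>S_j$ for all $1\le j<N$. Then
\[
S_N\ge\Bigl(1+\frac1{\eps N}\Bigr)^{N-1}S_1\ge e^{1/(4\eps)}\,\frac\eps n .
\]
On the other hand, $g_j\le16nM^4$, so $S_N\le Cn^2$. These bounds are incompatible for large $n$. Hence $\eps Nw_j\le S_j$ for some $1\le j<N$, which proves \eqref{eq:claim}.

\emph{Step 5: the remaining observations.}
Iterating \eqref{eq:claim} from $i=0$ produces an index $i$ with $n-N<i\le n$ and $\cV_i\ge\cV_0-3\eps$. Let $\nu$ be the posterior given $x_1,\dots,x_n$. Let $\nu'$ be the posterior given these observations and $y_{i+1},\dots,y_n$. Write $m$ and $m'$ for their means, and put
\[
J=\sum_\theta\nu(\theta)F(u_\theta)-F(m),\qquad J'=\sum_\theta\nu'(\theta)F(u_\theta)-F(m').
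\]
Then $\E J=\cJ_\cX(F,\pi)$. Jensen's inequality gives $\E F(m')\ge\cV_i$, so $\E J'\le\cJ_\cY(F,\pi)+3\eps$.

Let $d_\theta=F(u_\theta)-F(m')-\nabla F(m')^\top(u_\theta-m')$, which lies in $[0,8nM^2]$. We have $J'=\sum_\theta\nu'(\theta)d_\theta$ and $J\le\sum_\theta\nu(\theta)d_\theta$. Thus
\[
(1-\eps)J\le J'+8nM^2\sum_\theta\nu(\theta)\,\I\{\nu'(\theta)<(1-\eps)\nu(\theta)\}.
\]
By Lemma~\ref{lem:weights} with $q=\eps^{-2}$, the last sum has expectation at most $Ce^{-1/\eps}$. Therefore
\[
(1-\eps)\cJ_\cX(F,\pi)\le\cJ_\cY(F,\pi)+4\eps .
\]
By (i), replacing $F$ with $r$ changes each Jensen gap by at most $C\eps$. Since $\cJ_\cY(r,\pi)\le1$, the theorem follows.
\end{proof}

\section{Proofs for the Minimax Results}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Replace each observation by $\Sigma^{-1/2}(x-\mu)$. This preserves divergences and turns $P$ into a standard law $P^\circ$. A law with mean $u/\sqrt n$ in the new coordinates has loss $R_{\mu+\Sigma^{1/2}u/\sqrt n}$. Let $r$ be as in \eqref{eq:r}.

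Let $\mathcal G(L,\sigma)$ be the minimax value of this loss when $u\in B_2(L)$ and the observation is $u+\sigma Z$. It is nondecreasing in both arguments, and rescaling gives
\begin{equation}
\mathcal G(\sigma M,\sigma)=\RG_{n/\sigma^2,M}.
\label{eq:scaling}
\end{equation}
The law $\mathcal N(0,I_d)$ is standard, and its tilts are its translates.

\emph{Upper bound.}
Take a finitely supported prior on the KL ball. By \eqref{eq:mean} with $\varrho=s$, its local means lie in $B_2(L)$ for $L=(1+\delta)M$. Apply Theorem~\ref{thm:comparison} with reference law $P^\circ$ for $\cX$ and $\mathcal N(0,I_d)$ for $\cY$. The experiment $\cY$ is equivalent to observing $u+Z/\kappa$. Lemma~\ref{lem:bayes} then gives
\[
\RK\le(1+C\eps)\,\mathcal G\bigl((1+5\delta)M,1/\kappa\bigr).
\]

\emph{Lower bound.}
Exchange the two reference laws. Take $L=(1-4\delta)M$, the convex function $u\mapsto r(\kappa u)$, and $Q_\theta=\mathcal N(u_\theta/\sqrt n,I_d)$ for finitely many $u_\theta\in B_2(L)$. Now $\cY$ consists of the laws $P^\circ_{\kappa u/\sqrt n}$ with $|u|\le M$. By \eqref{eq:tiltKL}, their divergence from $P^\circ$ is at most $(1+Cs)\kappa^2M^2/(2n)\le M^2/(2n)$. Their Jensen gaps are thus Bayes regrets for priors on the KL ball, and $\bar R\le\RK$.

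In terms of $v=\kappa u$, the experiment $\cX$ is equivalent to observing $v+\kappa Z$. Theorem~\ref{thm:comparison} and Lemma~\ref{lem:bayes} give
\[
\mathcal G\bigl(\kappa(1-4\delta)M,\kappa\bigr)\le(1+C\eps)\,\RK .
\]

Finally, $p\le61/\alpha$, so $\eps\le\delta\le n^{-\alpha^2/366}=o(\eta_n)$. The two bounds, monotonicity of $\mathcal G$, and \eqref{eq:scaling} with $\sigma=(1\mp\eta_n)^{-1/2}$ prove \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exact}}
\begin{proof}
By Lemma~\ref{lem:bayes}, $\RG_{t,M}$ is the value of $V_M$ at the function $u\mapsto f_*(\mu+\Sigma^{1/2}u/\sqrt t)$. If $\mu=0$, this equals $t^{-1/2}V_M(f_*\circ\Sigma^{1/2})$. Part (i) then follows from \eqref{eq:main}, after enlarging $n_0$ if necessary.

For (ii), pointwise convergence of convex functions to a finite limit is locally uniform, so \eqref{eq:expansion} holds uniformly on balls. The functional $V_M$ ignores affine terms, is positively homogeneous, and is $2$-Lipschitz for the uniform norm on $B_2(M)$. Hence $\RG_{t_n,M}/a(n^{-1/2})\to V_M(\psi\circ\Sigma^{1/2})$ for every $t_n\sim n$. Now apply \eqref{eq:main}.
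\end{proof}

\subsection{Details for Examples~\ref{ex:simplex} and~\ref{ex:ball}}

\paragraph{The simplex.}
By Corollary~\ref{cor:exact}(i), it suffices to evaluate $V_M(f_*)$ for $f_*(u)=\max_iu_i$. Uniform weights have regret at most $M$. Choosing the largest coordinate of $u+Z$ has expected regret at most $\E\max_iZ_i\le\sqrt{2\log d}$.

Conversely, fix $0<\eta<1$ and put $z=\min\{M,(1-\eta)\sqrt{2\log d}\}$. Under the uniform prior on $ze_1,\dots,ze_d$, the Bayes rule chooses the largest coordinate. It errs with probability tending to one, because $\max_iZ_i/\sqrt{2\log d}\to1$ in probability. The Bayes regret is therefore $(1-o(1))z$. Let $\eta\downarrow0$.

\paragraph{The Euclidean ball.}
Rotate so that $\mu=e_1$. Write $u=(u_1,v)$ with $v\in\R^k$ and $k=d-1$, and let $y$ be the last $k$ coordinates of $u+Z$. By Theorem~\ref{thm:main}, it suffices to show that $2t\RG_{t,M}\sim kM^2/(k+M^2)$ whenever $t\sim n$.

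The true mean is $z=e_1+u/\sqrt t$. Put $\lambda=M^2/(k+M^2)$, and let $w$ be the unit vector in the direction $(1,\lambda y/\sqrt t)$. Projection onto the unit ball is $1$-Lipschitz, so
\[
R_z(w)=\frac{|z|}2\Bigl|\frac z{|z|}-w\Bigr|^2\le\frac{|z|}{2t}\Bigl|\frac v{z_1}-\lambda y\Bigr|^2 .
\]
Uniformly on $B_2(M)$ we have $|z|\to1$ and $|v/z_1-v|\le C\beta\to0$. Also $\E|v-\lambda y|^2\le kM^2/(k+M^2)$, and this bound stays away from zero. This proves the upper bound.

For the lower bound take $u_1=0$. The Hessian of $v\mapsto t(1+|v|^2/t)^{1/2}$ is at least $(1-o(1))I_k$ on $B_2(M)$. So $2t$ times the Jensen gap is at least $1-o(1)$ times the Bayes quadratic risk. We bound the latter by the argument of \citet{Pinsker}.

Fix $0<\eta<1$, and put $M'=\min\{M,\sqrt{k/\eta}\}$ and $\sigma^2=(1-\eta)M'^2/k$. Use as prior the law of $v\sim\mathcal N(0,\sigma^2I_k)$ conditioned on $|v|\le M'$. Its posterior mean has norm at most $M'$. Under the unconditioned prior, this estimator has risk at least $k\sigma^2/(1+\sigma^2)$. The event $|v|>M'$ contributes at most $4\E[|v|^2\I\{|v|>M'\}]=o(M'^2)$ to that risk. Since $\sigma^2\le1/\eta$, the Bayes risk of the conditioned prior is at least
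\[
(1-o(1))\frac{k\sigma^2}{1+\sigma^2}\ge(1-o(1))\,\frac{1-\eta}{1+\eta}\,\frac{kM^2}{k+M^2}.
\]
Let $\eta\downarrow0$.

\subsection{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
In the Gaussian experiment, the rule $\hat w=\I\{u+Z>0\}$ has regret $t^{-1/2}|u|\Phi(-|u|)$. This gives the last inequality. The middle inequality is strict because $z\Phi(-z)$ attains its supremum.

Fix $z>0$ and $0<b<\lambda^2/\sqrt8$. Let $P_\pm$ be the tilts of $P$ with means $\pm z/\sqrt n$, and set
\[
Q_\pm=(1-bn^{-3/2})P_\pm+bn^{-3/2}P(\,\cdot\mid\pm x>n).
\]
Since $P(x>n)=\frac12e^{-\sqrt2n}$, convexity of the divergence gives, for large $n$,
\[
\KL(Q_\pm\|P)\le O(n^{-1})+bn^{-3/2}(\sqrt2\,n+\log2)\le\frac{\lambda^2}{2\sqrt n}=\frac{M^2}{2n}.
\]
The means of $Q_\pm$ are $\pm m_n$, where $\sqrt n\,m_n\to z+b$. The total variation distance between $Q_\pm^{\otimes n}$ and $P_\pm^{\otimes n}$ is at most $bn^{-1/2}$.

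By symmetry, the likelihood ratio test between $P_+^{\otimes n}$ and $P_-^{\otimes n}$ uses the sign of $\sum_ix_i$. Both of its error probabilities tend to $\Phi(-z)$, by Lyapunov's central limit theorem. Every rule $\hat w$ with values in $[0,1]$ is a randomized test. Its average regret at $Q_+$ and $Q_-$ is therefore
\[
\frac{m_n}2\Bigl\{\E_{Q_+^{\otimes n}}(1-\hat w)+\E_{Q_-^{\otimes n}}\hat w\Bigr\}\ge m_n\{\Phi(-z)-o(1)\},
\]
uniformly in the rule. Let $b\uparrow\lambda^2/\sqrt8$ and take the supremum over $z$.
\end{proof}

\end{document}
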